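# Two-Sample Covariance Matrix Testing Under Sharp Moment Conditions and Strong Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Liu, and Xia (2013) tested the equality of two $p\times p$ covariance matrices by the largest studentized difference of the sample covariances, and proved that this statistic has an extreme value limit under the null. This article determines how fast $p$ may grow with the sample size $n$ in that theorem. With $q>4$ bounded moments the limit holds for $p=o\{n^{3q/4-1}(\log n)^{q/4}\}$. Thus for $p=n^\gamma$, $\gamma>2$, it takes $4(\gamma+1)/3$ moments, where more than $4(\gamma+1)$ were assumed before. With tails of order $\exp(-\eta|x|^\nu)$, $\nu\le 2/5$, the limit holds for $\log p=o(n^{3\nu/(4-\nu)})$. Both ranges are optimal, and the range $\log p=o(n^{1/3})$ cannot be extended even for bounded data. The sparsity assumption is replaced by a bound on the average of $p^{2\rho_{ij}^2/(1+\rho_{ij}^2)}$, in which the constant 2 is also optimal. Elliptical fourth moments and comparable sample sizes are not required.

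KEY WORDS: Extreme value Type I distribution; Heavy tails; Hypothesis testing; Self-normalization.

## 1. INTRODUCTION

When two large covariance matrices may differ in only a few entries, it is natural to compare them through their largest entrywise difference. Cai, Liu, and Xia (2013), henceforth CLX, introduced a studentized statistic $M_n$ of this kind. Their Theorem 1 states that $M_n-4\log p+\log\log p$ has a Type I extreme value limit under the null hypothesis. It assumes either sub-Gaussian tails with $\log p=o(n^{1/5})$, or $4\gamma+4+\epsilon$ moments with $p=O(n^\gamma)$. It also assumes sparse correlations, comparable sample sizes, and fourth moments of elliptical form. The last assumption excludes even independent coordinates, unless their kurtosis is 3.

Several later results bear on these assumptions. Xiao and Wu (2013) treated the one-sample statistic without elliptical fourth moments, but again with $4\gamma+4+\epsilon$ moments. Chang et al. (2017) allowed general dependence by replacing the extreme value law with a bootstrap. For maxima of self-normalized sums, Chernozhukov and Chetverikov (2026) and Su and Zhao (2026) showed that three moments permit $\log p=o(n^{1/3})$ when correlations stay away from one. Since $M_n$ is studentized, one might expect six moments of the data to give the same range.

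This expectation is false, and the first goal of this article is to find the correct range. The obstruction is the centering at the sample means. An observation of size $n^{3/4}(\log p)^{1/4}$ moves a sample mean by $(\log p/n)^{1/4}$. Two such observations can move a sample covariance by $(\log p/n)^{1/2}$ without inflating its estimated variance. We show that this can destroy the limit, and that the studentization absorbs observations of smaller order. The resulting upper and lower bounds on the dimension match, including the logarithmic factor.

The second goal is to weaken the dependence assumptions in the same theorem. Our condition allows all correlations to be $o\{(\log p)^{-1/2}\}$. It also allows each variable to have $o\{p^{(1-r^2)/(1+r^2)}\}$ correlations as large as $r$. The corresponding allowances in CLX are $(\log p)^{-1-\alpha_0}$ and $p^{o(1)}$.

Section 2 recalls the test. Section 3 states the limit theorem, shows in what sense its conditions are optimal, and compares it with earlier work. Section 4 describes what remains open, and Section 5 contains the proofs.

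## 2. THE TESTING PROCEDURE

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples from $p$-variate populations with covariance matrices $\Sigma_1$ and $\Sigma_2$. The hypothesis is $H_0:\Sigma_1=\Sigma_2$. Put

$$\hat\sigma_{ij1}=\frac1{n_1}\sum_{k=1}^{n_1}(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),\qquad \hat\theta_{ij1}=\frac1{n_1}\sum_{k=1}^{n_1}\{(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij1}\}^2,$$

and define $\hat\sigma_{ij2}$ and $\hat\theta_{ij2}$ from the second sample. The CLX statistic is

$$M_n=\max_{1\le i\le j\le p}M_{ij},\qquad M_{ij}=\frac{(\hat\sigma_{ij1}-\hat\sigma_{ij2})^2}{\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2},$$

with $0/0=0$. For $x\in\mathbb R$ write

$$t=t(x)=(4\log p-\log\log p+x)^{1/2},\qquad \lambda(x)=(8\pi)^{-1/2}e^{-x/2}.$$

The limit under study is

$$P\{M_n-4\log p+\log\log p\le x\}\to e^{-\lambda(x)}\quad\text{for every }x\in\mathbb R.\tag{1}$$

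It calibrates the test $\Phi_\alpha=I\{M_n\ge t(x_\alpha)^2\}$, where $e^{-\lambda(x_\alpha)}=1-\alpha$. If $\bar\Phi$ is the standard normal tail, Mills' ratio gives

$$p^2\bar\Phi(t)\to\lambda(x),\qquad e^{-t^2/2}\asymp t\,p^{-2}.\tag{2}$$

## 3. THEORETICAL ANALYSIS OF SIZE

### 3.1 Definitions and Assumptions

Throughout, $H_0$ holds, $n=\min(n_1,n_2)$, and $n,p\to\infty$. The populations may change with $n$, and the ratio $n_1/n_2$ is unrestricted. Let $Z^{(1)}$ and $Z^{(2)}$ be the two population vectors with coordinates standardized to mean zero and variance one. Let $R=(\rho_{ij})$ be their common correlation matrix. As in CLX, we always assume that for a constant $\tau>0$,

$$\theta_{ijg}:=\operatorname{var}(Z_i^{(g)}Z_j^{(g)})\ge\tau\quad\text{for all } i,j \text{ and } g=1,2.\tag{3}$$

Define $\psi(r)=2r/(1+r)$ and $w_{ij}=p^{\psi(\rho_{ij}^2)}$.

**(A1).** There is a set $\Upsilon\subset\{1,\dots,p\}$ with $\operatorname{Card}(\Upsilon)=o(p)$ such that

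$$D_p:=\frac1{p^2}\sum_{i\ne j;\ i,j\notin\Upsilon}(w_{ij}-1)\to0 .$$

**(A2).** *Exponential-type tails.* For constants $0<\nu\le2/5$ and $\eta,K>0$,

$$\max_{i,g}E\exp(\eta|Z_i^{(g)}|^\nu)\le K,\qquad \log p=o(n^{3\nu/(4-\nu)}).$$

**(A2\*).** *Polynomial-type tails.* For constants $q>4$ and $K>0$,

$$\max_{i,g}E|Z_i^{(g)}|^q\le K,\qquad p=o\{n^{3q/4-1}(\log n)^{q/4}\}.$$

**(A3).** There are numbers $\epsilon_p\to0$ and a set $\mathcal P$ containing all but $o(p^2)$ of the pairs $i<j$ such that, for distinct $(i,j),(k,l)\in\mathcal P$ and $g=1,2$,

$$|\operatorname{corr}(Z_i^{(g)}Z_j^{(g)},Z_k^{(g)}Z_l^{(g)})|\le|\rho_{ik}\rho_{jl}|+|\rho_{il}\rho_{jk}|+\epsilon_p/\log p .$$

For comparison, Condition (C1) of CLX requires that, apart from $o(p)$ variables, all correlations be at most $r<1$ in modulus and each variable have only $p^{o(1)}$ correlations above $(\log p)^{-1-\alpha_0}$. Their Condition (C3) requires, for some $\kappa_g\ge1/3$ and all $i,j,k,l$,

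$$E Z_i^{(g)}Z_j^{(g)}Z_k^{(g)}Z_l^{(g)}=\kappa_g(\rho_{ij}\rho_{kl}+\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}).\tag{4}$$

**Proposition 1.** Condition (C1) implies (A1). Condition (A1) also holds if $\max_{i\ne j}|\rho_{ij}|\le r$ and $\lambda_{\max}(R)=o\{p^{(1-r^2)/(1+r^2)}\}$ for a fixed $0<r<1$. Under (A1), Condition (A3) holds if each population is of one of the following types.

(a) It satisfies (4).

(b) $Z^{(g)}=A\Gamma e$, where $\Gamma$ is a deterministic matrix, $e$ has independent standardized entries with uniformly bounded fourth moments, and $A$ is an independent scalar with $EA^2=1$ and $EA^4<\infty$.

(c) Its coordinates have a dependency graph of maximal degree $o(\sqrt p)$.

*Remark 1.* The sub-Gaussian assumption of CLX implies (A2) with $\nu=2/5$, for which the range is $\log p=o(n^{1/3})$. Their polynomial assumption implies (A2\*). Hence Theorem 1 below contains Theorem 1 of CLX.

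### 3.2 Limiting Null Distribution and Optimality

**Theorem 1.** Suppose that (A1), (A2) (or (A2\*)), and (A3) hold. Then under $H_0$, for every $x\in\mathbb R$,

$$P(M_n-4\log p+\log\log p\le x)\to\exp\Big(-\frac1{\sqrt{8\pi}}e^{-x/2}\Big).$$

Arbitrary sequences of populations are allowed. The convergence is therefore uniform over any class in which the constants and rates in the conditions are fixed.

The tail conditions alone control the size of the test. Let $(G_{ij})_{i\le j}$ be a centered Gaussian array with unit variances, whose correlation matrix is obtained by normalizing

$$\sum_{g=1}^2 n_g^{-1}\operatorname{cov}(Z_i^{(g)}Z_j^{(g)},Z_k^{(g)}Z_l^{(g)}).$$

**Proposition 2.** Under (A2) or (A2\*), with arbitrary dependence among the coordinates,

$$P(M_n\le t^2)-P\big(\max_{i\le j}|G_{ij}|\le t\big)\to0\tag{5}$$

for each fixed $x$. Moreover, $\limsup P(\Phi_\alpha=1)\le\alpha$.

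The next theorem shows that $o$ cannot be replaced by $O$ in either (A2) or (A2\*), and that tails lighter than those with $\nu=2/5$ give no further gain.

**Theorem 2.** Let $n_1=n_2=n$ and $\log p=o(n)$. Fix $\alpha,\varepsilon\in(0,1)$ and $c>0$. In each of the following cases there are two populations, each with iid coordinates, that satisfy $\Sigma_1=\Sigma_2=I$, (3), (A1), (A3), and the stated tail bound, and for which

$$\liminf P(\Phi_\alpha=1)\ge1-\varepsilon .$$

(i) $p\ge c\,n^{3q/4-1}(\log n)^{q/4}$ with $q>4$, and the $q$th moments are uniformly bounded.

(ii) $\log p\ge c\,n^{3\nu/(4-\nu)}$ with $0<\nu\le2/5$, and the moment bound in (A2) holds for some $\eta$ and $K$.

(iii) $\log p\asymp n^{1/3}$, and the coordinates are uniformly bounded.

We turn to (A1). It forces a typical correlation to be $o\{(\log p)^{-1/2}\}$. It also forces most variables to have no correlation within $O(1/\log p)$ of $\pm1$. Both requirements are necessary.

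**Theorem 3.** Suppose that (4) and (A2) (or (A2\*)) hold. Let $I,J$ be independent and uniform on $\{1,\dots,p\}$. If (1) holds, then in probability

$$\rho_{IJ}^2\log p\to0\qquad\text{and}\qquad\big(1-\max_{k\ne I}|\rho_{Ik}|\big)\log p\to\infty.\tag{6}$$

If $\operatorname{tr}(R^2)=O(p)$, or if $R$ is an equicorrelation matrix, then (1), (6), and (A1) are equivalent.

The constant 2 in the exponent of $w_{ij}$ cannot be lowered, even when all correlations are small.

**Theorem 4.** Let $0<c<2$ and $0<r\le1/2$. There are correlation matrices with $\max_{i\ne j}|\rho_{ij}|\le r$ and

$$p^{-2}\sum_{i\ne j}(p^{c\rho_{ij}^2}-1)\to0$$

such that, for normal populations and $\log p=o(n^{1/3})$, we have $M_n-4\log p+\log\log p\to-\infty$ in probability.

### 3.3 Comparison with Other Results

The table compares Theorem 1 with the theorem of CLX.

| | CLX | Theorem 1 |
|---|---|---|
| $q$ moments | $p=O(n^{q/4-1-\epsilon})$ | $p=o\{n^{3q/4-1}(\log n)^{q/4}\}$ |
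| Exponential dimension | $\log p=o(n^{1/5})$, tails $e^{-\eta x^2}$ | $\log p=o(n^{1/3})$, tails $e^{-\eta x^{2/5}}$ |
| Typical correlation | $(\log p)^{-1-\alpha_0}$ | $o\{(\log p)^{-1/2}\}$ |
| Correlations of size $r$ per variable | $p^{o(1)}$ | $o\{p^{(1-r^2)/(1+r^2)}\}$ |
| Fourth moments | (4) | (A3) |
| Sample sizes | $n_1\asymp n_2$ | any ratio |

The closest results on heavy tails concern self-normalized sums (Chernozhukov and Chetverikov 2026; Su and Zhao 2026; Wu, Guo, and Zhou 2026). They are relevant to covariances when the population means are known. Lemma 3 below is a result of the same kind, and we use it only as a tool.

Wu, Yang, Zhou, and Guo (2026) treated maxima of studentized one- and two-sample $U$-statistics. They assume the condition of Shao and Zhou (2016) that the kernel is dominated by its projections. The covariance kernel $(x_i-x_i')(x_j-x_j')/2$ violates this condition: at the points $(H,0)$ and $(0,H)$ it equals $-H^2/2$, while its projections stay bounded. Theorem 2(i) shows that this is a real obstruction. Lemma 4, which controls the effect of centering up to the exact threshold, is the main new step.

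For the largest sample correlation of iid variables, Shao and Zhou (2014) found the sharp range $\log p=o(n^{\nu/(4-\nu)})$ for $\nu\le1$. The exponent for $M_n$ is three times as large, until it reaches $1/3$.

Under dependence, the largest sample correlation has been studied for equicorrelated normal populations by Fan and Jiang (2019), where the scale $(\log p)^{-1/2}$ already appears, and for Toeplitz normal populations by Jiang and Pham (2023). Heiny et al. (2026) studied a related class of structured Gaussian fields. Condition (A1) requires no such structure. The two scales in (6) are the counterparts for products of those of Mittal and Ylvisaker (1975) and Hüsler and Reiss (1989). The example in Theorem 4 uses the spiked matrix transition discovered by Baik, Ben Arous, and Péché (2005).

## 4. DISCUSSION

Theorems 1 and 2 identify the dimensions for which the CLX calibration is valid over a class defined by a tail bound. The populations in Theorem 2(i) and (ii) change with $n$, so a particular fixed marginal law may allow a wider range. The boundary case $q=4$ is not covered.

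Our account of dependence is less complete. Condition (A1) is necessary in the two classes named in Theorem 3, and its constant is optimal by Theorem 4. We do not claim that it is necessary for every sequence of correlation matrices. By Proposition 2, that remaining question concerns only the Gaussian array $(G_{ij})$. Any other sufficient condition for the extreme value limit of this array yields (1) throughout the ranges (A2) and (A2\*).

## 5. PROOFS

Constants $C,c,C_1,\dots$ do not depend on $n_1,n_2,p$ or on the indices, and inequalities are asserted for large $n$ and $p$. Under $H_0$, standardizing the coordinates does not change $M_n$. We list the standardized observations as rows $Z_k$, $k\in\mathcal K_1\cup\mathcal K_2$, where $\operatorname{Card}(\mathcal K_g)=n_g$. We write $g(k)$ for the sample containing row $k$. For a pair $a=(i,j)$ put

$$\xi_{ka}=Z_{ki}Z_{kj}-\rho_{ij},\quad B_a^2=\frac{\theta_{ij1}}{n_1}+\frac{\theta_{ij2}}{n_2},\quad\zeta_{ka}=\frac{(-1)^{g(k)-1}\xi_{ka}}{n_{g(k)}B_a},\quad T_a=\frac{\sum_k\zeta_{ka}}{(\sum_k\zeta_{ka}^2)^{1/2}}.$$

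Then $(G_a)$ has the covariance matrix of $(\sum_k\zeta_{ka})$. Let $s=3$ under (A2) and $s=\min(3,q/2)$ under (A2\*). Since $E|\xi_{ka}|^s\le C$ and $B_a^2\ge\tau/n$, either condition gives

$$\sum_k\max_aE|t\zeta_{ka}|^s\le Ct^sn^{1-s/2}\to0,\qquad t^3/\sqrt n\to0.\tag{7}$$

### 5.1 Technical Lemmas

The first two lemmas are published results.

**Lemma 1.** Let $\zeta_k$ be independent and centered with $\sum E\zeta_k^2=1$. Put $T=\sum\zeta_k/(\sum\zeta_k^2)^{1/2}$ and $L_r=\sum E|\zeta_k|^r$.

(i) (Jing, Shao, and Wang 2003.) For $2<s\le3$ and $0\le y\le L_s^{-1/s}$,
$$|P(T\ge y)/\bar\Phi(y)-1|\le C(1+y)^sL_s.$$

(ii) (Wang 2011.) If $y\ge0$ and $(1+y)L_3+(1+y)^4L_4\to0$, then
$$P(T\ge y)\sim\bar\Phi(y)\exp\Big(-\frac{y^3}3\sum E\zeta_k^3\Big).$$

**Lemma 2.** Let $W$ be a $d\times d$ matrix with iid $N(0,1)$ entries.

(i) (Davidson and Szarek 2001.) $P(\|W\|_2\ge2\sqrt d+y)\le e^{-y^2/2}$ for $y\ge0$.

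(ii) (Benaych-Georges and Nadakuditi 2012.) For fixed $\theta>1$ and unit vectors $u,v$, we have $\|d^{-1/2}W+\theta uv^T\|_2\to\theta+1/\theta$ in probability as $d\to\infty$.

The next lemma needs no condition on correlations, because it concerns only levels at which the expected number of exceedances is bounded. Its proof combines the quadratic linearization of Jing, Shao, and Wang (2003) with Lindeberg's method for a smoothed maximum (Chatterjee 2005; Chernozhukov, Chetverikov, and Kato 2013). The use of independent copies in the last step also appears in Chernozhukov and Chetverikov (2026).

**Lemma 3.** Let $(\zeta_{ka})_{a\le N}$ be any independent centered vectors with $\sum_kE\zeta_{ka}^2=1$ for each $a$. Let $T_a$ be their self-normalized sums, and let $(G_a)$ be centered Gaussian with the covariance matrix of their sum. Suppose that $N\to\infty$, $N\bar\Phi(t)\to\lambda\in(0,\infty)$, and $\sum_k\max_aE|t\zeta_{ka}|^s\to0$ for some $2<s\le3$. Then

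$$P(\max_aT_a\le t)-P(\max_aG_a\le t)\to0 .$$

*Proof.* Let $h(x)=x-x^2/2$, $U_a=\sum_kh(t\zeta_{ka})-t^2/2$, and $U_a'=t(G_a-t)$. Write $S_\beta(u)=\sum_ae^{\beta u_a}$. We first show that for fixed $\beta\ge2$ and $v>0$,

$$Ee^{-vS_\beta(U)}-Ee^{-vS_\beta(U')}\to0.\tag{8}$$

Replace the summands one at a time. At step $k$, put $x_a=t\zeta_{ka}$, $\sigma_a^2=Ex_a^2$, and $\ell_k=\max_aE|x_a|^s\le1$. Replace $h(x_a)$ by $x_a'-\sigma_a^2/2$, where $x'$ is an independent centered Gaussian vector with the covariance matrix of $x$. These replacements turn $U$ into a copy of $U'$.

Given the other summands, the function in (8) equals $f(\Delta)=e^{-z(1+\Delta)}$, where $z>0$ and $\Delta=\sum_a\pi_a(y_a-1)\ge-1$ for a probability vector $\pi$. Here $y_a=e^{\beta h(x_a)}$ before the replacement and $y_a=e^{\beta(x_a'-\sigma_a^2/2)}$ after it. Uniformly in $z$, the numbers $f(\Delta),f'(0),f''(0)$ are bounded, and $f'''$ is bounded on $[-1/2,1/2]$. Hence

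$$|f(\Delta)-f(0)-f'(0)\Delta-f''(0)\Delta^2/2|\le C|\Delta|^s.$$

For both versions of $y$, with constants depending on $\beta$,

$$E(y_a-1)=\tfrac12(\beta^2-\beta)\sigma_a^2+O(\ell_k),\quad E(y_a-1)(y_b-1)=\beta^2Ex_ax_b+O(\ell_k),\quad E|y_a-1|^s=O(\ell_k).$$

For the first version, $e^{\beta h}$ is smooth and bounded, so its Taylor remainders at zero of orders 0, 1, and 2 are at most $C|x|$, $C|x|^{s-1}$, and $C|x|^s$ on all of $\mathbb R$. For the second version, use lognormal moments and $\sigma_a^s\le\ell_k\le1$. Jensen's inequality gives $E|\Delta|^s\le C\ell_k$. Thus step $k$ changes the expectation by $O(\ell_k)$, which proves (8).

The density of $U_a'$ at any real $y$ is at most $Ce^{-y}/N$. Therefore

$$P(\max U_a'>y)\le Ce^{-y},\qquad E\sum_ae^{2U_a'}I(U_a'\le y)\le Ce^y,$$

and $P(|\max U_a'|\le2\varepsilon)\le C\varepsilon$ for $0<\varepsilon<1$. In particular $S_2(U')$ is tight. By (8) with small $v$, so is $S_2(U)$.

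For any vector $u$ we have $e^{\beta\max u}\le S_\beta(u)\le e^{(\beta-2)\max u}S_2(u)$. Hence

$$I\{\max u\le-\varepsilon,\ S_2(u)\le A\}\exp(-Ae^{-(\beta-2)\varepsilon})\le e^{-S_\beta(u)}\le I\{\max u\le\varepsilon\}+\exp(-e^{\beta\varepsilon}).$$

Apply these bounds after shifting all coordinates by $\pm\varepsilon$, which only changes $v$ in (8). Letting $\beta\to\infty$ and then $A\to\infty$ gives

$$P(\max U_a'\le-2\varepsilon)-o(1)\le P(\max U_a\le0)\le P(\max U_a'\le2\varepsilon)+o(1).$$

Since $\varepsilon$ is arbitrary,

$$P(\max U_a\le0)-P(\max G_a\le t)\to0.\tag{9}$$

Finally, $U_a>0$ implies $\sum_k\zeta_{ka}>t(1+\sum_k\zeta_{ka}^2)/2$, and hence $T_a>t$. Apply (9) to $N$ independent copies of any one coordinate, whose index may vary with $N$. This gives $NP(U_a>0)\to\lambda$ uniformly in $a$. Lemma 1(i) gives $NP(T_a>t)\to\lambda$ uniformly in $a$. Thus $\sum_aP(T_a>t,\ U_a\le0)\to0$, and the lemma follows from (9). ∎

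The next proof removes large rows by the Cauchy–Schwarz inequality, a standard device for self-normalized sums (Jing, Shao, and Wang 2003). Here the removed rows also affect every remaining summand through the sample means, and this effect must be tracked.

**Lemma 4.** Under (A2) or (A2\*), $P(M_n\le t^2)-P(\max_a|T_a|\le t)\to0$.

*Proof.* Let $\omega=(t^2/n)^{1/4}$ and $b_g=\sqrt{n_g}/t$. By (7), $\omega\to0$ and $b_g\ge n_g^{1/3}$. For $a=(i,j)$ put $W_k=\max(|Z_{ki}|,|Z_{kj}|)$ and $\xi_k=\xi_{ka}$. Call row $k$ *large* if $W_k>b_{g(k)}$, and let $O_a$ be the set of large rows. For any set $O$ of rows let

$$u(O)=\sum_{k\in O}W_k/n_{g(k)}.$$

Under (A2\*) we have $t^2=O(\log n)$, so

$$\sum_kP(k\text{ is large})\le Ct^qn^{1-q/2}=o(1/n).\tag{10}$$

Under (A2), the condition on $p$ says that $t^2=o\{(n\omega)^\nu\}$, and

$$\sum_kE\big[e^{\eta W_k^\nu/2}I(k\text{ is large})\big]\le2K\sum_gn_ge^{-\eta b_g^\nu/2}=o(1/n).\tag{11}$$

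*Step 1: $\max_au(O_a)=o_P(\omega)$.* Since $u(O_{(i,j)})\le u(O_{(i,i)})+u(O_{(j,j)})$, it suffices to treat the $p$ diagonal pairs. Fix $\varepsilon>0$.

Suppose (A2\*) holds. By (10), the probability that some diagonal pair has at least $\lceil q\rceil$ large rows is at most $pn^{-q}\to0$. The probability that some $|Z_{ki}|$ exceeds $\varepsilon n_{g(k)}\omega$ is at most

$$2K\varepsilon^{-q}\,p\big/\big(n^{3q/4-1}t^{q/2}\big).$$

This tends to zero, by (A2\*) when $p\ge n$ and because $q>4$ when $p<n$. Outside these two events, $u(O_{(i,i)})\le\lceil q\rceil\varepsilon\omega$ for all $i$.

Suppose (A2) holds. As $\nu\le1$, we have $\{nu(O_a)\}^\nu\le\sum_{k\in O_a}W_k^\nu$. By (11) and Markov's inequality,

$$P\{u(O_a)>\varepsilon\omega\}\le2\exp\{-\eta(\varepsilon n\omega)^\nu/2\}=o(1/p).$$

*Step 2: the remaining rows.* Fix $a$ and a deterministic set $O$ of $m\le t^2$ rows. Let $I_g=\mathcal K_g\setminus O$ and $n_g'=\operatorname{Card}(I_g)$. Let $\mathcal R_a(O)$ be the event that, for $g=1,2$ and $l=i,j$,

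$$\Big|\sum_{k\in I_g}Z_{kl}I(W_k\le b_g)\Big|\le C_1t\sqrt{n_g},\qquad\sum_{k\in I_g}Z_{kl}^2I(W_k\le b_g)\le C_1n_g,$$

$$\Big(\sum_{k\in I_g}\xi_k\Big)^2\le4t^2\sum_{k\in I_g}\xi_k^2,\qquad\sum_{k\in I_g}\xi_k^2\ge c_1n_g .$$

For suitable constants, $P\{\mathcal R_a(O)^c\}\le Ce^{-t^2}$. The first two inequalities follow from Bernstein's inequality and the bound $|EZ_{kl}I(W_k\le b_g)|\le EW_k^2/b_g\le2t/\sqrt{n_g}$. The third follows from Lemma 1(i). For the fourth, (3) and $E|\xi_k|^s\le C$ give a constant $A$ with $E\min(\xi_k^2,A)\ge\tau/2$, and Hoeffding's inequality applies.

Let $\bar Z_{gl}$ be the mean of coordinate $l$ in the whole of sample $g$. For $k\in\mathcal K_g$ put

$$\hat\xi_k=(Z_{ki}-\bar Z_{gi})(Z_{kj}-\bar Z_{gj})-\rho_{ij}=\xi_k-\bar Z_{gj}Z_{ki}-\bar Z_{gi}Z_{kj}+\bar Z_{gi}\bar Z_{gj}.$$

Let $e_g'$ be the mean of $\hat\xi_k$ over $I_g$, and define

$$\hat V^2=\sum_g(n_g')^{-2}\sum_{k\in I_g}(\hat\xi_k-e_g')^2,\qquad\hat T^O=(e_1'-e_2')/\hat V.$$

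Let $T^O$ be the self-normalized sum of $(-1)^{g(k)-1}\xi_k/n_{g(k)}'$ over $k\notin O$. It is independent of the rows in $O$, and $T^\emptyset=T_a$.

Suppose that $O_a=O$, that $\mathcal R_a(O)$ occurs, and that $u(O)\le\omega$. Then

$$|\bar Z_{gl}|\le v:=u(O)+C_1t/\sqrt n=o(1).$$

So $e_g'$ differs from the mean of $\xi_k$ over $I_g$ by $O(v^2)$. After centering over $I_g$, the Euclidean norms of $(\hat\xi_k)$ and $(\xi_k)$ differ by at most $2v\sqrt{C_1n_g}$. Centering changes the norm of $(\xi_k)$ by a factor $1+O(t^2/n)$, and that norm is at least $\sqrt{c_1n_g}$. The denominator of $T^O$ is at least $c/\sqrt n$. Consequently

$$\hat T^O=\{T^O+O(\sqrt n\,v^2)\}\{1+O(v)\}.\tag{12}$$

*Step 3: restoring the large rows.* Let $e_g$ be the mean of $\hat\xi_k$ over all of $\mathcal K_g$. Then

$$M_a=\frac{(e_1-e_2)^2}{\sum_gn_g^{-2}\sum_{k\in\mathcal K_g}(\hat\xi_k-e_g)^2},\qquad e_g=e_g'+\frac1{n_g'}\sum_{k\in O\cap\mathcal K_g}(\hat\xi_k-e_g).$$

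Also $\sum_{I_g}(\hat\xi_k-e_g')^2\le\sum_{I_g}(\hat\xi_k-e_g)^2$. The Cauchy–Schwarz inequality therefore gives

$$M_a\le(1-m/n)^{-2}\{(\hat T^O)^2+m\}.$$

Thus $M_a>t^2$ implies $(\hat T^O)^2\ge t^2-2m$. By (12), it then implies

$$(T^O)^2\ge t^2-2m-C(t^2v+t\sqrt n\,v^2)\ge t^2-2m-2C_2t^2\{u(O)/\omega\}^2-1.$$

The last inequality uses $t^2v\le t^3/\sqrt n+t\sqrt n\,v^2$, the identity $t\sqrt n\,\omega^2=t^2$, and (7). Lemma 1(i) now shows that, on $\{u(O)\le\omega\}$,

$$P\big(M_a>t^2,\ O_a=O\mid Z_k,\ k\in O\big)\le C\exp\big[-t^2/2+m+C_2t^2\{u(O)/\omega\}^2\big]\prod_{k\in O}I(k\text{ is large}).\tag{13}$$

This bound is trivial when $m>t^2$, so it holds for every $O$. It also holds with $T_a^2$ in place of $M_a$. Indeed, deleting $m$ summands lowers a squared self-normalized sum by at most $m$, and Lemma 1(i) applies to the remaining sum.

*Step 4: summing over $O\ne\emptyset$.* Restrict to $u(O)\le\varepsilon\omega$, with a fixed $\varepsilon\le1$. Under (A2\*), choose $\varepsilon$ so small that $\exp(C_2\varepsilon^2t^2)\le n^{1/4}$. By (10), the expected right sides of (13) then sum to at most

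$$Ce^{-t^2/2}n^{1/4}\Big[\prod_k\{1+eP(k\text{ is large})\}-1\Big]\le Ce^{-t^2/2}n^{-3/4}.$$

Under (A2), take $\varepsilon=1$. Then

$$C_2t^2\{u(O)/\omega\}^2\le C_2t^2\{u(O)/\omega\}^\nu\le\frac\eta2\sum_{k\in O}W_k^\nu,$$

and the same product expansion with (11) gives the bound $Ce^{-t^2/2}/n$. By (2), both bounds are $o(p^{-2})$. Together with Step 1, this shows that with probability tending to one, no pair with $O_a\ne\emptyset$ has $M_a>t^2$ or $|T_a|>t$.

*Step 5: pairs without large rows.* All the events $\mathcal R_a(\emptyset)$ occur with probability at least $1-Cp^2e^{-t^2}\to1$. If also $O_a=\emptyset$, then $M_a=(\hat T^\emptyset)^2$ and (12) holds with $v=C_1t/\sqrt n$. So the events $\{M_a>t^2\}$ and $\{|T_a|>t\}$ agree unless

$$\big||T_a|-t\big|\le Ct^2/\sqrt n=o(1/t).$$

By Lemma 1(i) and (2), this has probability $o(p^{-2})$ uniformly in $a$. ∎

The last two lemmas concern arbitrary jointly normal variables $G_a$ with mean zero, variance one, and correlations $r_{ab}$. The first is a form of the comparison inequality of Berman (1964).

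**Lemma 5.** For $N$ such variables and $t=t(x)$,

$$\big|P(\max_a|G_a|\le t)-\{1-2\bar\Phi(t)\}^N\big|\le Cp^{-4}\sum_{a\ne b}\big(p^{2\psi(|r_{ab}|)}-1\big).$$

*Proof.* Interpolate linearly between the identity and the correlation matrix. The derivative of the box probability in one correlation is bounded by the sum of the bivariate densities at the four points $(\pm t,\pm t)$. Hence the left side is at most

$$C\sum_{a\ne b}\int_0^{|r_{ab}|}(1-z)^{-1/2}e^{-t^2/(1+z)}\,dz.$$

With $\ell=\log p$, the integrand is at most $Cp^{-4}p^{2\psi(z)}(1-z)^{-1/2}\ell^{1/(1+z)}$. Write $r=|r_{ab}|$, and note that $2\psi'\ge1$ on $[0,1]$.

For $z\le1-\ell^{-1/2}$ we have $(1-z)^{-1/2}\ell^{1/(1+z)}\le C\ell$, as is seen by treating $z\le1/2$ and $z>1/2$ separately. Moreover $\int_0^r\ell p^{2\psi(z)}dz\le p^{2\psi(r)}-1$.

For $1-\ell^{-1/2}<z\le r$ we have $\ell^{1/(1+z)}\le C\sqrt\ell$. If this range is nonempty, its contribution is at most

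$$Cp^{-4}p^{2\psi(r)}\sqrt\ell\int_0^r(r-z)^{-1/2}e^{-\ell(r-z)}dz\le Cp^{-4}(p^{2\psi(r)}-1).\qquad∎$$

**Lemma 6.** Let $N\to\infty$, and define $t_\mu$ by $2N\bar\Phi(t_\mu)=\mu$. Suppose that $P(\max_{a\le N}|G_a|\le t_\mu)\to e^{-\mu}$ for every $\mu>0$. If $A,B$ are independent uniform indices, then in probability

$$r_{AB}\log N\to0,\qquad(1-\max_{b\ne A}|r_{Ab}|)\log N\to\infty.$$

*Proof.* Let $K_\mu$ be the number of $a$ with $|G_a|>t_\mu$, and put $t_*=(2\log N)^{1/2}$. Then

$$E(K_\mu-1)_+=\mu-P(K_\mu\ge1)\to\mu-1+e^{-\mu}\le\mu^2/2.\tag{14}$$

Let $Q_a(y)=P(\max_{b\ne a}|G_b|>y\mid G_a=y)$. Counting the exceedances that are strictly smaller than the maximum gives

$$E(K_\lambda-1)_+\ge\int_0^\lambda N^{-1}\sum_aQ_a(t_\mu)\,d\mu.\tag{15}$$

Fix $a$, $y=t_\mu$, and $0<\varepsilon<1$. Change signs so that all $r_{ab}\ge0$, and put $\delta_{ab}=t_*^2|r_{ab}|$. Given $G_a=y$, the other variables have the joint law of $G_b+(y-G_a)r_{ab}$. Define

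$$E_b=\Big\{G_b>y+\frac{\varepsilon-\min(\delta_{ab},1)}{t_*}\Big\}\cup\Big\{\delta_{ab}\le1,\ G_b<-y-\frac{\varepsilon+\delta_{ab}}{t_*}\Big\}.$$

On $\{|G_a|\le\sqrt{t_*}\}$, the event $E_b$ implies $|G_b+(y-G_a)r_{ab}|>y$. Also $E_b\subset\{|G_b|>t_{3\mu}\}$. Uniformly in $a,b$,

$$P(E_b)\sim\mu e^{-\varepsilon}\chi(\delta_{ab})/N,$$

where $\chi(\delta)=\cosh\delta$ for $\delta\le1$ and $\chi(\delta)=e/2$ otherwise. By (14),

$$Q_a(t_\mu)\ge\sum_{b\ne a}P(E_b)-E(K_{3\mu}-1)_+-o(1)\ge\frac{\mu e^{-\varepsilon}}N\sum_b\chi(\delta_{ab})-\frac{9\mu^2}2-o(1).$$

Let $\bar\chi$ be a subsequential limit of $E\chi(\delta_{AB})$. Then (14), (15), and Fatou's lemma give $\lambda^2\ge e^{-\varepsilon}\bar\chi\lambda^2-3\lambda^3$. Letting $\lambda,\varepsilon\to0$ shows that $\bar\chi\le1$. Since $\chi(\delta)\ge1+\min(\delta^2,1)/3$, the first assertion follows.

If $|r_{ab}|\ge1-L/t_*^2$, Gaussian regression gives $P(|G_b|>t_\mu\mid|G_a|>t_\mu)\ge\bar\Phi(2\sqrt L)$. Let $f$ be the fraction of indices $a$ that have such a partner $b\ne a$. Since $(K_\mu-1)_+\ge K_\mu I(K_\mu\ge2)/2$, (14) yields $\bar\Phi(2\sqrt L)\limsup f\le\mu$. Let $\mu\to0$. ∎

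### 5.2 Proof of Theorem 1

By (2) and (7), Lemma 3 applies to the $p(p+1)$ coordinates $\pm\zeta_{ka}$. Combined with Lemma 4, it gives (5). It remains to show that $P(\max_a|G_a|\le t)\to e^{-\lambda(x)}$. By (2), any $o(p^2)$ pairs may be discarded.

Put $e_{ik}=w_{ik}-1$ for $i\ne k$, $e_{ii}=0$, and $\delta=\max(D_p^{1/2},1/p)$. By Markov's inequality, after adding at most $\delta p$ indices to $\Upsilon$ we have

$$\sum_ke_{ik}\le\delta p\quad\text{for every } i.$$

Here and below all indices lie outside $\Upsilon$. It follows that $\sum_{i,j}\sum_ke_{ik}e_{jk}\le\delta^2p^3$. Discarding $o(p^2)$ pairs, we retain only pairs $(i,j)\in\mathcal P$ with

$$w_{ij}\le2,\qquad\sum_ke_{ik}e_{jk}\le\delta p.\tag{16}$$

The function $\psi$ is increasing and subadditive on $[0,\infty)$. For $0\le y,z\le1$, the inequality $(1+y^2)^{-1}+(1+z^2)^{-1}\le2/(1+yz)$ gives

$$2\psi(yz)\le\psi(y^2)+\psi(z^2).\tag{17}$$

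By the Cauchy–Schwarz inequality, $r_{ab}=\operatorname{corr}(G_a,G_b)$ obeys the bound in (A3), in which we may take $\epsilon_p\ge0$. Fix a retained pair $a=(i,j)$. We show that, uniformly in $a$,

$$\sum_{b\ne a}\big(p^{2\psi(|r_{ab}|)}-1\big)=o(p^2),\tag{18}$$

where the sum is over retained pairs.

First let $b=(k,l)$ be disjoint from $a$. By (A3) and (17),

$$p^{2\psi(|r_{ab}|)}\le e^{4\epsilon_p}(w_{ik}w_{jk})(w_{il}w_{jl}).$$

Let $p'$ be the number of indices outside $\Upsilon\cup\{i,j\}$. By (16), $\sum_{k\ne i,j}w_{ik}w_{jk}\le p'+3\delta p$. These pairs therefore contribute at most

$$e^{4\epsilon_p}(p'+3\delta p)^2-(p')^2=o(p^2).$$

Next let $b=\{i,l\}$ with $l\ne i,j$; the case $b=\{j,l\}$ is symmetric. Now $|r_{ab}|\le|\rho_{jl}|+|\rho_{il}\rho_{ij}|+\epsilon_p/\log p$. By (16) and (17),

$$p^{2\psi(|r_{ab}|)}\le Cp^{2\psi(|\rho_{jl}|)}w_{il}.$$

The indices with $|\rho_{jl}|\le1/4$ contribute at most $Cp^{4/5}\sum_{l\ne i}w_{il}=O(p^{9/5})$. For the others, (17) gives $p^{2\psi(|\rho_{jl}|)}\le pw_{jl}\le2pe_{jl}$. Their contribution is at most $Cp\sum_le_{jl}(1+e_{il})\le C\delta p^2$.

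This proves (18). The number of retained pairs is $(1+o(1))p^2/2$, so Lemma 5 and (2) complete the proof. ∎

### 5.3 Proofs of the Other Results

*Proof of Proposition 1.* Under (C1), after removing $o(p)$ variables,

$$D_p\le p^{\psi(r^2)-1+o(1)}+\exp\{2(\log p)^{-1-2\alpha_0}\}-1\to0.$$

For the spectral condition, note that

$$\rho_{ij}^2\log p\le w_{ij}-1\le2\rho_{ij}^2w_{ij}\log p.\tag{19}$$

Treating $|\rho_{ij}|\le r/2$ and $|\rho_{ij}|>r/2$ separately gives $w_{ij}-1\le C\rho_{ij}^2p^{\psi(r^2)}$. Hence $D_p\le Cp^{\psi(r^2)-1}\lambda_{\max}(R)\to0$.

In cases (a) and (b), for some $\kappa\ge1/3$,

$$\kappa^{-1}\operatorname{cov}(Z_iZ_j,Z_kZ_l)=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}+(1-\kappa^{-1})\rho_{ij}\rho_{kl}+\Delta_{ijkl},$$

where $|\Delta_{ijkl}|\le C(f_{ij}+f_{kl})$. In case (a), $f_{ij}=0$. In case (b), $\kappa=EA^4$,

$$\Delta_{ijkl}=\sum_m(Ee_m^4-3)\Gamma_{im}\Gamma_{jm}\Gamma_{km}\Gamma_{lm},\qquad f_{ij}=\sum_m\Gamma_{im}^2\Gamma_{jm}^2.$$

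Let $\Gamma_0$ consist of the rows of $\Gamma$ outside $\Upsilon$. Then

$$\sum_{i,j\notin\Upsilon}f_{ij}\le\|\Gamma_0^T\Gamma_0\|_F^2=\sum_{i,j\notin\Upsilon}\rho_{ij}^2.$$

In both cases the last sum is $o(p^2/\log p)$, by (A1) and (19). So $\rho_{ij}^2+f_{ij}=o(1/\log p)$ uniformly outside a set of $o(p^2)$ pairs. On the remaining pairs $\kappa^{-1}\operatorname{var}(Z_iZ_j)=1+o(1/\log p)$, and (A3) follows.

In case (c), keep the pairs at graph distance at least 3, which excludes $o(p^2)$ pairs. Their products have mean zero and variance one. For two such pairs, each index of one is equal or adjacent to at most one index of the other. The covariance therefore factors as $\rho_{ik}\rho_{jl}$ or $\rho_{il}\rho_{jk}$. Finally, intersect the sets of pairs obtained for the two populations. ∎

*Proof of Proposition 2.* Relation (5) was proved at the start of Section 5.2 without (A1) or (A3). The inequality of Šidák (1967) states that $P(\max_a|G_a|\le t)\ge\prod_aP(|G_a|\le t)$. The right side tends to $e^{-\lambda(x)}$. Let $x\uparrow x_\alpha$. ∎

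*Proof of Theorem 2.* Conditions (A1) and (A3) hold for independent coordinates by Proposition 1.

*Cases (i) and (ii).* Put

$$H=3n^{3/4}(\log p)^{1/4},\qquad\delta=H/n\to0.$$

Give every entry of both samples the same symmetric law. Its modulus is $H$ with probability $L/(np)$, $\delta$ with probability $1/2$, and $c_n$ otherwise. Here $L$ is a large constant and $c_n$ is chosen to make the variance one.

In case (i), $H^q/(np)$ is bounded. In case (ii), $\eta H^\nu\le\log p$ for a small constant $\eta$. In both cases $H^2/(np)\to0$, so $c_n\to\sqrt2$. The required moment bound and (3) follow.

The number of entries $\pm H$ in the first sample converges to a Poisson variable with mean $L$. With probability tending to one, all such entries of the two samples lie in distinct rows and distinct columns. Condition on their positions and signs, and group those of the first sample into disjoint couples.

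Consider a couple at positions $(k,i)$ and $(l,j)$. After changing the signs of columns, we may assume $X_{ki}=X_{lj}=H$. Call the couple successful if $X_{kj}=X_{li}=\delta$. Couples succeed independently, each with probability at least $1/16$. For large $L$, some couple succeeds with limiting probability at least $1-\varepsilon$.

Take the first successful couple. The entries of columns $i$ and $j$ outside rows $k$ and $l$ are conditionally iid, symmetric, and bounded by $c_n$. Hence $\bar X_i$ and $\bar X_j$ both equal $\delta+O_P(n^{-1/2})$, and

$$\hat\sigma_{ij1}=2H\delta/n-\bar X_i\bar X_j+O_P(n^{-1/2})=\delta^2+O_P(n^{-1/2}),\qquad\hat\sigma_{ij2}=O_P(n^{-1/2}).$$

The centered products in rows $k$ and $l$ are $O_P(H/\sqrt n)=o_P(\sqrt n)$. All other centered products are at most $2+o_P(1)$ in modulus. So $\hat\theta_{ijg}\le4+o_P(1)$ for $g=1,2$, and

$$M_{ij}\ge\{1+o_P(1)\}\,n\delta^4/8=\{81/8+o_P(1)\}\log p.$$

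This exceeds the critical value, which is asymptotic to $4\log p$.

*Case (iii).* Give the coordinates fixed, bounded, standardized laws with nonconstant modulus. Let the third moment be $\gamma$ in the first population and zero in the second. Take $t=t(x_\alpha)$, so that $t^3\asymp\sqrt n$.

By Bernstein's inequality, the following hold with probability tending to one, in both samples and for all $i<j$. The sample means of $Z_i$ and $Z_iZ_j$ are at most $2t/\sqrt n$ in modulus, and those of $Z_i^2$ and $Z_i^2Z_j^2$ lie in $[1/2,2]$. On this event the calculation giving (12) applies with $O=\emptyset$ and with absolute constants. So there is a $C_0$, not depending on $\gamma$, such that

$$-T_{ij}\ge y:=t+C_0t^2/\sqrt n\quad\text{implies}\quad M_{ij}>t^2.$$

Let $N_0$ count the pairs $i<j$ with $-T_{ij}\ge y$. For these pairs $\sum_kE\zeta_{ka}^3=\gamma^2/(2\sqrt{2n})$. By Lemma 1(ii),

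$$EN_0\sim\frac{\lambda(x_\alpha)}2\exp\Big\{\Big(\frac{\gamma^2}{6\sqrt2}-C_0\Big)\frac{t^3}{\sqrt n}\Big\}.$$

Choose $\gamma$ so large that $\liminf EN_0\ge1/\varepsilon$.

The events for disjoint pairs are independent. If $a$ and $b$ share one index, then $\sum_k(\zeta_{ka}+\zeta_{kb})$ has variance 2. The denominators of $T_a$ and $T_b$ exceed $0.95$ except with probability $O(e^{-cn})$. Bernstein's inequality bounds the joint probability by

$$O(e^{-cn})+\exp\{-(1.9t)^2/(4+o(1))\}=o(p^{-3}).$$

Thus $\operatorname{var}(N_0)\le EN_0+o(1)$. Chebyshev's inequality gives $\liminf P(N_0\ge1)\ge1-\varepsilon$. ∎

*Proof of Theorem 3.* By (1) and (5), Lemma 6 applies to $(G_{ij})$. Under (4), the correlation of $G_{ij}$ and $G_{kl}$ equals

$$\kappa(y_1+y_2+y_3)-y_1,\qquad(y_1,y_2,y_3)=(\rho_{ij}\rho_{kl},\ \rho_{ik}\rho_{jl},\ \rho_{il}\rho_{jk}),$$

divided by a number in $[\tau,C]$. Here $\kappa$ is a weighted average of $\kappa_1$ and $\kappa_2$, and $3\kappa-1\ge\tau$ by (3).

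Choose $i,j,k,l$ independently and uniformly, and apply Lemma 6 to each of the three pairings. This gives $(\kappa\mathbf 1\mathbf 1^T-I_3)y=o_P(1/\log p)$. The eigenvalues of this matrix are $3\kappa-1,-1,-1$, so $\rho_{ij}\rho_{kl}=o_P(1/\log p)$. The two factors are iid, which proves the first part of (6).

For the second part, choose the sign of $Z_k$ so that $\rho_{ik}\ge0$. By (4), $E(Z_i-Z_k)^2Z_j^2\le C(1-\rho_{ik})$ in each population. With $a=\{i,j\}$ and $b=\{k,j\}$,

$$2B_aB_b(1-r_{ab})\le\operatorname{var}(B_aG_a-B_bG_b)\le C(1-\rho_{ik})/n.$$

Hence $1-|r_{ab}|\le C(1-|\rho_{ik}|)$ for every $j$. The second assertion of Lemma 6 now gives the second part of (6).

Condition (A1) implies (1) by Theorem 1 and Proposition 1. It remains to deduce (A1) from (6) in the two classes. For equicorrelation matrices this is immediate.

Suppose that $\operatorname{tr}(R^2)=O(p)$. By (6), there are $L_p\to\infty$ and a set $\Upsilon$ of size $o(p)$ outside which $|\rho_{ij}|\le1-L_p/\log p$ for $i\ne j$. Since $\psi(\rho^2)\le|\rho|$, we have $w_{ij}\le pe^{-L_p}$ there. The $O(p)$ pairs with $|\rho_{ij}|>1/2$ contribute $O(e^{-L_p})$ to $D_p$. By (19), the other pairs contribute $O(p^{-3/5}\log p)$. ∎

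*Proof of Theorem 4.* Choose $c<c'<2$, and put $d=\lceil2c'r^2\log p\rceil$ and $B=\lceil\log p\rceil$. Then $B2^d=o(p)$. Assign labels $(z_i,x_i)\in\{1,\dots,B\}\times\{-1,1\}^d$ to the variables, using each label at most $2p/(B2^d)$ times.

Define unit vectors $u_i\in\mathbb R^{Bd}\oplus\mathbb R^p$ as follows. Block $z_i$ of $\mathbb R^{Bd}$ contains $\sqrt{r/d}\,x_i$, coordinate $i$ of $\mathbb R^p$ is $\sqrt{1-r}$, and all other entries vanish. Let $R$ be their Gram matrix, so that

$$\rho_{ij}=r\,I(z_i=z_j)\,x_i^Tx_j/d,\qquad i\ne j.$$

If $S_d$ is a sum of $d$ independent random signs, then

$$p^{-2}\sum_{i\ne j}(p^{c\rho_{ij}^2}-1)\le\frac4BE\exp\Big(\frac{cS_d^2}{2c'd}\Big)\le\frac4B(1-c/c')^{-1/2}\to0.$$

For normal populations we can take $G_{ij}=u_i^TWu_j/(1+\rho_{ij}^2)^{1/2}$. Here $W$ is symmetric, with independent centered normal entries of variance 1 above the diagonal and variance 2 on it. The $o(p^2)$ pairs with $z_i=z_j$ may be discarded.

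For $z\ne z'$, let $W^{zz'}$ be the corresponding $d\times d$ block. Put $\theta=(2/c')^{1/2}>1$, and fix $b$ with $2<b<\theta+1/\theta$. By Lemma 2(i), with probability tending to one, all these blocks have norm at most $b\sqrt d$.

Fix $i,j$ with $z_i\ne z_j$. By Gaussian regression, the law of $W^{z_iz_j}$ given $|G_{ij}|>t$ is that of

$$W^{z_iz_j}+r(G^*-G_{ij})\,x_ix_j^T/d,$$

where $G^*$ is independent of $W$ and has the conditional law of $G_{ij}$. Now $|G^*|=t+o_P(1)$, $G_{ij}=O_P(1)$, and $rt/\sqrt d\to\theta$. Lemma 2(ii) gives, uniformly in $i,j$,

$$P\big(\|W^{z_iz_j}\|_2\le b\sqrt d\ \big|\ |G_{ij}|>t\big)\to0.$$

Consequently $P(\max|G_{ij}|>t)\le o(1)+o\{p^2\bar\Phi(t)\}\to0$ for every $x$. The theorem follows from (5). ∎
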